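# How many replicated component runs does decomposition-based uncertainty analysis need?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Decomposition-based uncertainty analysis runs each component of a system separately, once per random draw, and assembles the results afterwards. When components pass vectors around feedback loops, the resulting input–output distributions need not determine the distribution of the system output. This paper determines, for every architecture, how many times each component must be run with its private random input held fixed. The number is the largest size of a family of disjoint paths that leave the component, one reaching an output of interest and the others returning to the component. We assume independent private inputs, bounded variables, Lipschitz components, and uniformly well-posed coupling equations. Then this many runs per draw, at points chosen in advance, give convergence at an algebraic rate that does not depend on the dimension of the private inputs. We also find the sharp Hölder exponent with which local errors reach the system output. With one run fewer, no procedure, even an adaptive one, converges uniformly over contractive systems with unrestricted dependence on the private inputs. The criterion is illustrated on a gas turbine architecture with a controller.

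KEY WORDS: uncertainty propagation; decomposition; feedback; common random numbers; identifiability; disjoint paths

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal V$, $\mathcal Q$ | System variables; outputs of interest |
| $\mathcal I_m$, $\mathcal O_m$ | Coupling inputs and outputs of Component $m$, of sizes $d_m$ and $k_m$ |
| $U_m$ | Private random input of Component $m$ |
| $\mathcal C_m$, $\pi_m$ | Class of admissible maps; law of the random map $f_m(\cdot,U_m)$ |
| $r_m$, $j_m$ | Loop number; replication number |
| $\mathcal W$, $\Delta_j$ | Wasserstein distance; distance between $j$-point laws |
| $\lvert\cdot\rvert$ | Maximum norm of a vector |

## 1. INTRODUCTION

The components of an engineered system often belong to different groups, and running them together may be impractical. Amaral, Allaire and Willcox [1] proposed that each group analyze its own component offline and that the results be combined by reweighting. In a feed-forward system, a component affects the rest only through the distribution of its outputs given its coupling inputs. Its private random inputs can be integrated out, as in the gas turbine study of [1], and no draw of them is needed twice.

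Feedback changes this. A fixed-point iteration runs a component many times with the same private input, so it uses the joint behavior of the component at many coupling inputs. This paper asks how much of that joint behavior is needed: *how many runs per private draw must a local analysis contain?* The answer tells a group what to store before the other components are available. It also tells whether an existing database of single runs is adequate for a coupled study.

Earlier work on decomposition has concentrated on algorithms. Reygner and Touboul [2] analyzed nearest-neighbor reweighting, which avoids density estimation. Feedback has been treated by a likelihood construction [3], by reweighting combined with Gibbs sampling [4], by surrogates for the coupling [5, 6], and by relaxation on a network of uncertainty propagation operators [7]. These methods approximate the coupled problem or iterate on it. They do not identify the least local information that determines its answer.

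The closest theory comes from two other fields. Our systems are cyclic structural causal models, and our well-posedness assumption is a quantitative form of the solvability of all subsystems used by Bongers et al. [8]. When variables take finitely many values, a uniquely solvable model factorizes into single-run conditional laws, whatever its graph; see Ferradini, Gitton and Vilasini [9]. For smooth random equations with suitable densities, the Kac–Rice formula [10] describes the solutions through values and Jacobians. Mathis and Stecconi [11] showed that independent blocks of equations enter that formula through a wedge product of separately computable objects. Finite differencing then suggests that $d_m+1$ runs suffice for a smooth component with $d_m$ coupling inputs. To our knowledge, the necessary number has not been determined.

We show that it is a path-packing number $j_m$ of the architecture. It can take any positive integer value, and it can be far below $d_m+1$. Sufficiency requires Lipschitz components and well-posed equations, but no densities. Its proof adapts the combinatorial approach to fixed points and topological degree of Kuhn [12] and Stenger [13]. Necessity holds already for affine components with arbitrarily weak coupling. It uses the classical fact that the images of $j-1$ vectors cannot reveal the determinant of a random orthogonal $j\times j$ matrix.

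Section 2 defines the systems and the number $j_m$. Section 3 gives the procedure and three lemmas. Section 4 proves convergence and the matching lower bounds. Section 5 evaluates the criterion on particular architectures, and Section 6 concludes.

## 2. PROBLEM STATEMENT

**Definition 1**

An *architecture* consists of a finite set $\mathcal V$ of scalar variables, a partition $\mathcal O_1,\dots,\mathcal O_M$ of $\mathcal V$, input sets $\mathcal I_m\subset\mathcal V\setminus\mathcal O_m$, and a nonempty set $\mathcal Q\subset\mathcal V$. A *system* on this architecture is a set of equations

$$X_{\mathcal O_m}=f_m(X_{\mathcal I_m},U_m),\qquad m=1,\dots,M,\tag{1}$$

for $X\in[-1,1]^{\mathcal V}$. The private inputs $U_m$ are independent and take values in arbitrary measurable spaces, and $f_m$ is measurable in its second argument.

A random input shared by several components is modeled as the output of a component with no coupling inputs. Our goal is the law of $X_{\mathcal Q}$.

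**Assumption 1**

There are a constant $\Lambda\ge1$ and known classes $\mathcal C_m$ of $\Lambda$-Lipschitz maps $[-1,1]^{\mathcal I_m}\to[-1,1]^{\mathcal O_m}$, closed under uniform limits, with $f_m(\cdot,u)\in\mathcal C_m$ for all $u$. Every choice of one map from each class, regarded as a self-map $f$ of $[-1,1]^{\mathcal V}$, satisfies

$$|x-x'|\le\Lambda\,\big|(x-f(x))_{\mathcal T}-(x'-f(x'))_{\mathcal T}\big|\tag{2}$$

whenever $\mathcal T\subset\mathcal V$ and $x,x'$ agree outside $\mathcal T$.

The assumption holds for feed-forward systems with bounded Lipschitz constants. It also holds, with $\Lambda=1/(1-\lambda)$, when each $\mathcal C_m$ consists of all $\lambda$-Lipschitz maps for some $0<\lambda<1$. We call the latter systems *$\lambda$-contractive*.

If the variables outside $\mathcal T$ are frozen, the equations for $\mathcal T$ have a solution by Brouwer's theorem. By (2), it is unique, $\Lambda^2$-Lipschitz in the frozen values, and continuous in $f$. In particular, $X$ is a well-defined random vector. Throughout, $C$ denotes a constant that depends only on the architecture and $\Lambda$, unless stated otherwise.

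For finite measures on a cube $[-1,1]^d$, put

$$\mathcal W(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):\ |\varphi|\le1,\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

For probability measures the restriction $|\varphi|\le1$ can be dropped, by subtracting $\varphi(0)$. In that case $\mathcal W$ is the Wasserstein-1 distance.

**Definition 2**

Let $\pi_m$ be the law of the random map $f_m(\cdot,U_m)$. For a tuple $\mathbf a=(a^1,\dots,a^j)$ of coupling inputs, let $P_{\mathbf a}(\pi_m)$ be the law of

$$\big(f_m(a^1,U_m),\dots,f_m(a^j,U_m)\big).$$

These are the *$j$-point laws* of the component. We set

$$\Delta_j(\pi_m,\pi_m')=\sup_{\mathbf a}\mathcal W\big(P_{\mathbf a}(\pi_m),P_{\mathbf a}(\pi'_m)\big).$$

The terminology follows the $j$-point motions of stochastic flows [14]. The one-point laws are the usual input–output distributions.

Let $\mathcal G_m$ be the directed graph on $\mathcal V$ with an arc $v\to w$ whenever $v\in\mathcal I_l$ and $w\in\mathcal O_l$ for some $l\ne m$. An *$m$-path* is a directed path in $\mathcal G_m$ that starts in $\mathcal O_m$; it may be a single vertex. Paths are *disjoint* if they share no variable, so disjoint paths may cross the same component. We assume that for every $m$ some $m$-path ends in $\mathcal Q$. Components without such a path can be deleted.

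**Definition 3**

The *loop number* $r_m$ is the largest number of disjoint $m$-paths ending in $\mathcal I_m$. The *replication number* $j_m$ is the largest size of a family of disjoint $m$-paths of which one ends in $\mathcal Q$ and all the others end in $\mathcal I_m$.

## 3. DECOMPOSITION WITH REPLICATED LOCAL ANALYSES

This section describes the procedure and then develops the tools for its analysis.

### 3.1. Local uncertainty analysis and synthesis

As in [1], private inputs are drawn offline from proposal distributions, and their target distributions may be specified later. We assume that each target has a density $w_m\le L$ with respect to its proposal. The law $\pi_m$ always refers to the target. Fix an integer $K_m\ge2$ for each component.

---

**Algorithm 1: Local analysis of Component $m$ (offline).**

1. Divide each axis of $[-1,1]^{\mathcal I_m}$ into $K_m$ equal intervals, and form the grid of cell centers.
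2. For each $j_m$-tuple $\mathbf a$ of grid points, draw $N_m=K_m^{j_mk_m+2}$ independent private inputs $u^i$ from the proposal.
3. With each $u^i$, run the component at the $j_m$ points of $\mathbf a$. Store $u^i$ and the output tuple $\mathbf y^i$.

---

**Algorithm 2: Synthesis (online).**

1. For each $m$ and $\mathbf a$, form the weighted measure $\hat P_{\mathbf a}=N_m^{-1}\sum_i w_m(u^i)\,\delta_{\mathbf y^i}$.
2. Take a finite library of maps that is a $1/K_m$-net of $\mathcal C_m$ in the uniform norm. One exists by the Arzelà–Ascoli theorem.
3. Choose a probability vector $\hat\pi_m$ on the library that minimizes $\max_{\mathbf a}\mathcal W(P_{\mathbf a}(\hat\pi_m),\hat P_{\mathbf a})$. Break ties by least Euclidean norm.
4. Return the law $\hat\nu$ of $X_{\mathcal Q}$ in the system whose maps are drawn independently from $\hat\pi_1,\dots,\hat\pi_M$.

---

Component $m$ is run $n_m=j_mK_m^{j_m(d_m+k_m)+2}$ times, and never during the online phase. Algorithm 2 is a standard minimum-distance fit. The fitted law $\hat\pi_m$ need not approach $\pi_m$, because only its $j_m$-point laws are constrained. The task is to show that $\hat\nu$ converges regardless.

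### 3.2. Cutting the loops through one component

We use two facts about directed graphs. By Menger's theorem, the largest number of disjoint paths between two vertex sets equals the smallest size of a vertex set meeting all such paths. Next, call a set *linked* if it is the set of endpoints of a family of disjoint $m$-paths. Linked sets are the independent sets of a matroid [15, 16]. Thus a linked set can be enlarged by some element of any larger linked set.

**Lemma 1**

Let $c_m$ be the largest number of disjoint $m$-paths ending in $\mathcal I_m\cup\mathcal Q$. Then

$$j_m=\min(r_m+1,c_m)\in\{r_m,r_m+1\}.$$

Some set $\mathcal S$ of $r_m$ variables meets every $m$-path ending in $\mathcal I_m$. If $j_m=r_m$, it can be chosen to meet every $m$-path ending in $\mathcal Q$ as well.

*Proof*

Clearly $j_m\le\min(r_m+1,c_m)$ and $c_m\ge r_m$. Let $\mathcal T\subset\mathcal I_m$ be linked and of size $r_m$.

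If $c_m>r_m$, enlarge $\mathcal T$ by an element of $\mathcal I_m\cup\mathcal Q$. By maximality of $r_m$, this element lies in $\mathcal Q$, so $j_m=r_m+1$. Menger's theorem with target $\mathcal I_m$ gives $\mathcal S$.

If $c_m=r_m$, enlarge a linked singleton in $\mathcal Q$ by $r_m-1$ elements of $\mathcal T$. This shows that $j_m=r_m$. Menger's theorem with target $\mathcal I_m\cup\mathcal Q$ gives $\mathcal S$. □

Two maximum-flow computations therefore give $j_m$. The next lemma says that, once $\mathcal S$ is frozen, Component $m$ is evaluated at only one point.

**Lemma 2**

Under Assumption 1, fix maps $f_l\in\mathcal C_l$ for all $l$, and take $\mathcal S$ from Lemma 1. For $z\in[-1,1]^{\mathcal S}$, let $x(z)$ solve the equations outside $\mathcal S$ with $x_{\mathcal S}=z$ frozen. Put $F(z)=f(x(z))_{\mathcal S}$ and $Z=X_{\mathcal S}$.

(i) The maps $x$ and $F$ are $C$-Lipschitz, $x(Z)=X$, and $|z-Z|\le\Lambda|z-F(z)|$.

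(ii) There are maps $a$ and $H$ that do not depend on $f_m$, with $H$ being $C$-Lipschitz in its second argument, such that

$$(x(z),F(z))=H\big(z,f_m(a(z))\big).$$

(iii) If $j_m=r_m$, then $x_{\mathcal Q}(z)$ does not depend on $f_m$.

*Proof*

The first two statements in (i) follow from the remarks after Assumption 1. The residual $x(z)-f(x(z))$ equals $z-F(z)$ on $\mathcal S$ and vanishes elsewhere. Hence (2), with $\mathcal T=\mathcal V$, gives the third.

For $y\in[-1,1]^{\mathcal O_m}$, let $x(z,y)$ be the solution obtained by freezing $x_{\mathcal S}=z$ and $x_v=y_v$ for $v\in\mathcal O_m\setminus\mathcal S$. It is $C$-Lipschitz and does not involve $f_m$.

Let $\mathcal B$ be the set of endpoints of $m$-paths that avoid $\mathcal S$. It contains $\mathcal O_m\setminus\mathcal S$ and is disjoint from $\mathcal I_m$. If $w\notin\mathcal B\cup\mathcal S$, then $w\in\mathcal O_l$ for some $l\ne m$, and $\mathcal I_l\cap\mathcal B=\emptyset$. The equations for such $w$ therefore involve no variable of $\mathcal B$. By uniqueness, the coordinates of $x(z,y)$ outside $\mathcal B$ do not depend on $y$.

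We may thus define $a(z)=x_{\mathcal I_m}(z,y)$. For $y=f_m(a(z))$, the vector $x(z,y)$ also satisfies the equations for $\mathcal O_m\setminus\mathcal S$, so it equals $x(z)$. Moreover, $F_v(z)=y_v$ for $v\in\mathcal S\cap\mathcal O_m$, and $F_v(z)=f(x(z,y))_v$ for the remaining $v\in\mathcal S$. This proves (ii). If $j_m=r_m$, then $\mathcal B\cap\mathcal Q=\emptyset$, which proves (iii). □

### 3.3. Evaluating a function at a fixed point without iteration

Let $r\ge1$ and $0<h\le1$. A *staircase* is a sequence $\sigma=(z^0,\dots,z^r)$ in $h\mathbb Z^r$ with $z^i=z^{i-1}+he_{\tau(i)}$ for a permutation $\tau$ of $\{1,\dots,r\}$. Its sign is that of $\tau$. Staircases are the simplices of Kuhn's triangulation [12]. Put $\eta(t)=\min(1,\max(0,t))$.

**Lemma 3**

Let $F:\mathbb R^r\to[-1,1]^r$ and $\psi:\mathbb R^r\to\mathbb R$ be $A$-Lipschitz, with $\psi=0$ outside $[-2,2]^r$. Suppose that $|z-Z|\le A|z-F(z)|$ for all $z$. Define $b_i(z)=\eta\big((z_i-F_i(z))/h\big)$ and

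$$t_\sigma=\big(\psi(z^0)-\psi(z^1)\big)\;b_1(z^1)\prod_{i=2}^r\big(b_i(z^i)-b_i(z^{i-1})\big).\tag{3}$$

Then

$$\Big|\psi(Z)-\sum_\sigma\operatorname{sgn}(\sigma)\,t_\sigma\Big|\le C(r,A)\,h.\tag{4}$$

*Proof*

A $p$-cochain is a real function of $p+1$ lattice points. We use the standard operations

$$\delta\beta(y^0,\dots,y^{p+1})=\sum_i(-1)^i\beta(y^0,\dots,\widehat{y^i},\dots,y^{p+1}),$$

$$(\alpha\smile\beta)(y^0,\dots,y^{p+q})=\alpha(y^0,\dots,y^p)\,\beta(y^p,\dots,y^{p+q}),$$

where the hat marks an omitted point. They satisfy $\delta\delta=0$ and, for a $p$-cochain $\alpha$, the rule $\delta(\alpha\smile\beta)=\delta\alpha\smile\beta+(-1)^p\alpha\smile\delta\beta$ [17, Section 3.2]. For an $r$-cochain, write $\langle\beta\rangle=\sum_\sigma\operatorname{sgn}(\sigma)\beta(\sigma)$.

If an $(r-1)$-cochain $\beta$ is nonzero on only finitely many faces of staircases, then

$$\langle\delta\beta\rangle=0.\tag{5}$$

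Indeed, a term omitting $z^i$ with $0<i<r$ cancels against the same term of the staircase with steps $i$ and $i+1$ exchanged. The term omitting $z^0$ cancels against the last term of the staircase that starts at $z^1$ and has steps $\tau(2),\dots,\tau(r),\tau(1)$.

*Step 1.* We show that $D=\delta b_1\smile\dots\smile\delta b_r$ satisfies $\langle D\rangle=1$. Put $b_i^\circ(z)=\eta(z_i/h)$, and let $D_i$ be $D$ with $b_1,\dots,b_i$ replaced by $b^\circ_1,\dots,b^\circ_i$. Then $D_{i-1}-D_i=(-1)^{i-1}\delta\beta_i$, where

$$\beta_i=\delta b_1^\circ\smile\dots\smile\delta b_{i-1}^\circ\smile(b_i-b_i^\circ)\smile\delta b_{i+1}\smile\dots\smile\delta b_r .$$

Both $b_l$ and $b_l^\circ$ equal 1 where $z_l\ge2$ and equal 0 where $z_l\le-2$. A face has diameter at most $h$, so $\beta_i$ vanishes on every face not contained in $[-3,3]^r$. By (5), $\langle D\rangle=\langle D_r\rangle$.

On the lattice, $b_i^\circ$ is the indicator of $z_i\ge h$. Hence $D_r(\sigma)\ne0$ only when $z^0=0$ and $\tau$ is the identity, and then $D_r(\sigma)=1$.

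*Step 2.* If $D(\sigma)\ne0$, every $b_i$ is nonconstant on $\sigma$. The function $(z_i-F_i(z))/h$ is then below 1 at some vertex and above 0 at some vertex, and it varies by at most $1+A$ on $\sigma$. Consequently $|z^0-F(z^0)|\le(2+A)h$, and so

$$|z^0-Z|\le A(2+A)h.$$

At most $C(r,A)$ staircases satisfy this inequality, and $|D|\le1$. Together with Step 1, this gives $|\langle\psi\smile D\rangle-\psi(Z)|\le C(r,A)h$.

*Step 3.* We have $D=\delta G$ for $G=b_1\smile\delta b_2\smile\dots\smile\delta b_r$. Since $\psi$ has compact support, (5) applies to $\psi\smile G$ and gives

$$\langle\psi\smile D\rangle=-\langle\delta\psi\smile G\rangle=\sum_\sigma\operatorname{sgn}(\sigma)\,t_\sigma .\qquad\square$$

The summation by parts in Step 3 has two effects. Each term acquires a factor of order $h$, which yields the sharp stability exponent. Also, $F$ is no longer evaluated at $z^0$, which saves one run when $j_m=r_m$.

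## 4. CONVERGENCE ANALYSIS & LOWER BOUNDS

This section shows that $j_m$ runs per draw suffice and that $j_m-1$ do not. It ends with a small explicit example.

### 4.1. Convergence

**Theorem 1**

Let two systems satisfy Assumption 1 with the same classes. Denote their component laws by $\pi_m,\pi'_m$ and the laws of their outputs of interest by $\nu,\nu'$. Then

$$\mathcal W(\nu,\nu')\le C\sum_{m=1}^M\Delta_{j_m}(\pi_m,\pi_m')^{1/(r_m+1)}.\tag{6}$$

In particular, the $j_m$-point laws of the components determine the law of $X_{\mathcal Q}$.

*Proof*

Replace the component laws one at a time. Each intermediate system satisfies Assumption 1, so we may suppose that only $\pi_m$ changes. By independence, we may condition on all the other maps. Write $r=r_m$, $j=j_m$ and $\Delta=\Delta_j(\pi_m,\pi'_m)$. Fix a 1-Lipschitz $\varphi$ with $|\varphi|\le1$, and use the notation of Lemma 2.

If $r=0$, then $j=1$ and $\mathcal S$ is empty. By Lemma 2(ii), $\varphi(X_{\mathcal Q})$ is a $C$-Lipschitz function of one value of $f_m$. Its mean therefore changes by at most $C\Delta$.

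Let $r\ge1$, and let $\bar z$ be the coordinatewise projection of $z\in\mathbb R^r$ onto $[-1,1]^r$. Extend $F$ by $F(z)=F(\bar z)$, and set

$$\psi(z)=\eta(2-|z|)\,\varphi(x_{\mathcal Q}(\bar z)).$$

Each $\bar z_i$ lies between $z_i$ and $F_i(z)$, so

$$|z-Z|\le|z-\bar z|+\Lambda|\bar z-F(\bar z)|\le(1+\Lambda)|z-F(z)|.$$

Lemma 3 thus applies with $A=C$, and $\psi(Z)=\varphi(X_{\mathcal Q})$.

Fix a staircase and compare (3) for two maps $f_m,f_m'\in\mathcal C_m$. Put

$$\epsilon_i=\big|f_m(a(\bar z^i))-f_m'(a(\bar z^i))\big|.$$

The first factor in (3) is bounded by $Ch$. By Lemma 2, it changes by at most $C\max(\epsilon_0,\epsilon_1)$, and it does not change if $j=r$. The product of the remaining factors is bounded by 1 and changes by at most $Ch^{-1}\max_{i\ge1}\epsilon_i$. Therefore

$$|t_\sigma-t'_\sigma|\le C\max_i\epsilon_i,$$

where $i$ ranges over $0,\dots,r$ if $j=r+1$, and over $1,\dots,r$ if $j=r$.

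In both cases $t_\sigma$ is a $C$-Lipschitz function of the values of $f_m$ at $j$ points that do not depend on $f_m$. It extends from the attainable tuples to the whole cube with the same Lipschitz constant. Hence its mean changes by at most $C\Delta$.

Only staircases with $z^0\in[-3,3]^r$ contribute, and there are at most $Ch^{-r}$ of them. By (4), the mean of $\varphi(X_{\mathcal Q})$ changes by at most $C(h+h^{-r}\Delta)$. Since $\Delta\le2$, the choice $h=\min(1,\Delta^{1/(r+1)})$ gives (6). If $\Delta=0$, let $h\to0$. □

**Theorem 2**

Under Assumption 1, and with $w_m\le L$, Algorithms 1 and 2 satisfy

$$\mathbb E\,\mathcal W(\hat\nu,\nu)\le C\sum_m n_m^{-\gamma_m},\qquad \gamma_m=\frac1{(r_m+1)\big(j_m(d_m+k_m)+2\big)},$$

where $C$ may also depend on $L$.

*Proof*

Drop the index $m$, and put $\epsilon=\max_{\mathbf a}\mathcal W(\hat P_{\mathbf a},P_{\mathbf a}(\pi))$, the maximum being over grid tuples. Rounding the random map to the library changes each $P_{\mathbf a}$ by at most $1/K$. The minimum in Algorithm 2 is thus at most $\epsilon+1/K$. Every coupling input is within $1/K$ of the grid, so

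$$\Delta_j(\hat\pi,\pi)\le2\epsilon+(1+2\Lambda)/K.$$

Partition $[-1,1]^{jk}$ into $K^{jk}$ equal cells $B$, and let

$$T_{\mathbf a}=\sum_B\big|\hat P_{\mathbf a}(B)-P_{\mathbf a}(\pi)(B)\big|.$$

Moving all mass to the cell centers shows that $\epsilon\le(L+1)/K+\max_{\mathbf a}T_{\mathbf a}$.

Each $\hat P_{\mathbf a}(B)$ is unbiased, with variance at most $LP_{\mathbf a}(\pi)(B)/N$. The Cauchy–Schwarz inequality gives $\mathbb ET_{\mathbf a}\le(LK^{jk}/N)^{1/2}=\sqrt L/K$. Changing one draw changes $T_{\mathbf a}$ by at most $2L/N$. By the bounded differences inequality [18], $T_{\mathbf a}-\mathbb ET_{\mathbf a}$ is sub-Gaussian with variance parameter $L^2/N$. There are $K^{jd}$ tuples and $N\ge K^3$, so

$$\mathbb E\max_{\mathbf a}T_{\mathbf a}\le\frac{\sqrt L}K+L\sqrt{\frac{2jd\log K}{N}}\le\frac CK .$$

Thus $\mathbb E\Delta_j(\hat\pi,\pi)\le C/K$. Theorem 1 and Jensen's inequality finish the proof. □

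### 4.2. Lower bounds

A *procedure* is a possibly randomized algorithm that makes at most $n$ component runs. It may choose both the coupling input and the private input of each run in the light of all earlier results.

**Theorem 3**

Fix an architecture, a component $m$, and $0<\lambda<1$. There are $v_0\in\mathcal Q$ and $c>0$ with the following properties.

(i) Two $\lambda$-contractive systems, affine in the coupling variables, differ only in Component $m$ and have the same $(j_m-1)$-point laws, while their values of $\mathbb EX_{v_0}$ differ by $2c$.

(ii) Suppose that a procedure uses each value of the private input of Component $m$ in at most $j_m-1$ runs. Then, whatever $n$ is, its estimate $\hat\theta$ satisfies

$$\sup\ \mathbb E\,\big|\hat\theta-\mathbb EX_{v_0}\big|\ge c.$$

The supremum is over $\lambda$-contractive systems with $U_m$ uniform on $[0,1)$. The bound holds even if all the other components are known exactly.

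*Proof*

Write $j=j_m$. Take disjoint $m$-paths from $o_i\in\mathcal O_m$ to $v_i$, for $0\le i<j$, with $v_0\in\mathcal Q$ and $v_1,\dots,v_{j-1}\in\mathcal I_m$.

Let the other components act as wires. They set $x_w=\lambda x_v$ when $v\to w$ is an arc of one of these paths, and they set all their remaining outputs to zero. Then $X_{v_i}=g_iX_{o_i}$ with $0<g_i\le1$.

Let $R$ be uniformly distributed on the orthogonal $j\times j$ matrices of determinant $+1$ in the first system, and on those of determinant $-1$ in the second. Component $m$ sets

$$(x_{o_0},\dots,x_{o_{j-1}})^T=\varepsilon R\,(1,x_{v_1},\dots,x_{v_{j-1}})^T,\tag{7}$$

and its other outputs are zero. For $0<\varepsilon\le\lambda/j$, this map is $\lambda$-Lipschitz and takes values in the cube.

(i) Any $j-1$ vectors in $\mathbb R^j$ are fixed by some reflection. Right multiplication by that reflection exchanges the two laws of $R$ and preserves the images of these vectors. Hence the $(j-1)$-point laws agree.

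Put $\Gamma=\operatorname{diag}(0,g_1,\dots,g_{j-1})$. The vector $y=(X_{o_i})_i$ solves $y=\varepsilon R(e_0+\Gamma y)$, so

$$y_0=\sum_{t\ge1}\varepsilon^t\sum_{1\le i_1,\dots,i_{t-1}<j}g_{i_1}\cdots g_{i_{t-1}}\,R_{0i_1}R_{i_1i_2}\cdots R_{i_{t-1}0}.\tag{8}$$

The term of order $t$ equals $\varepsilon^te_0^T(R\Gamma)^{t-1}Re_0$ and is at most $\varepsilon^t$ in absolute value.

A monomial that omits a column of $R$ has the same mean in both systems, by the reflection argument. This covers all monomials with $t<j$. For $t=j$, the remaining monomials are $\prod_iR_{i\tau(i)}$, where $\tau$ is one of the $(j-1)!$ cycles of length $j$.

Right multiplication by a signed permutation matrix of determinant 1 preserves each law of $R$. Thus $\operatorname{sgn}(\tau)\,\mathbb E\prod_iR_{i\tau(i)}$ is the same for all permutations $\tau$. These quantities sum to $\mathbb E\det R=\pm1$, so each is $\pm1/j!$. The two means $\theta_\pm$ of $X_{v_0}$ therefore satisfy

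$$\theta_+-\theta_-=\frac{2(-1)^{j-1}}{j}\,g_0g_1\cdots g_{j-1}\,\varepsilon^j+O(\varepsilon^{j+1}).$$

Fix $\varepsilon$ so small that this is nonzero, and put $c=|\theta_+-\theta_-|/2$.

(ii) Consider first an ideal experiment in which every new private value receives an independent matrix $R$. A run reveals $Rb$ for a vector $b$ chosen from the past. At most $j-2$ earlier runs used the same matrix. Split $b=b'+b''$, where $b'$ lies in the span of their vectors and $b''$ is orthogonal to that span.

Given the past, $Rb'$ is known, and the law of $R$ is invariant under right multiplication by rotations that fix the span. The orthogonal complement of the span has dimension at least two, so these rotations act transitively on its spheres. Hence $Rb''$ is uniform on the sphere of radius $\|b''\|_2$ orthogonal to the earlier images. This description does not involve the determinant. By induction, the whole transcript has the same law for both signs.

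Now choose measurable maps $\Psi_\pm$ that carry the uniform law on $[0,1)$ to the two laws of $R$. For an integer $N$ and $\omega\in[0,1)^{\{0,\dots,N-1\}}$, use in (7) the matrix

$$R(u)=\Psi_\pm\big((Nu+\omega_{\lfloor Nu\rfloor})\bmod1\big).$$

For every $\omega$, this defines a deterministic component whose system mean is $\theta_\pm$.

Draw $\omega$ uniformly. The resulting experiment can be coupled with the ideal one until two distinct private values fall in the same interval $[i/N,(i+1)/N)$. The ideal experiment does not depend on $N$ and uses finitely many private values. The probability of this event therefore tends to zero as $N\to\infty$.

We may assume that $|\hat\theta|\le1$. Since $|\hat\theta-\theta_+|+|\hat\theta-\theta_-|\ge2c$, the risk averaged over $\omega$ and the sign is at least $c-o(1)$. The supremum is then at least $c$. □

Part (ii) uses the absence of regularity in the private input. It does not conflict with surrogate methods that rely on such regularity.

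**Theorem 4**

Fix an architecture, a component $m$, an integer $J\ge1$, and $0<\lambda<1$. For $0<h\le1/2$, there are two $\lambda$-contractive systems, differing only in Component $m$, with

$$\Delta_J(\pi_m,\pi'_m)\le CJh^{r_m+1},\qquad\mathcal W(\nu,\nu')\ge ch,$$

where $C,c>0$ depend only on the architecture and $\lambda$. Thus the exponents in (6) cannot be improved for these systems by any fixed number of additional runs per draw.

*Proof*

Take $r=r_m$ disjoint $m$-paths from $o_i$ to $v_i\in\mathcal I_m$, and one $m$-path to some $v_0\in\mathcal Q$. If the last path meets the others, keep only its part from the last common vertex onward. Every variable now has at most one incoming arc, so the other components can be made into wires as before. Then $X_{v_i}=g_iX_{o_i}$ for $1\le i\le r$, and $X_{v_0}=g_0X_o$ for some $o\in\mathcal O_m$, with all gains in $(0,1]$.

Let $\xi$ be uniform on $[-1/2,1/2]^r$. In the first system, Component $m$ returns $x_{o_i}=\xi_i$ and zero elsewhere. In the second, it adds

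$$\lambda\Big(h-\max_i|x_{v_i}-g_i\xi_i|\Big)_+$$

to output $o$, an empty maximum being zero. Both maps are $\lambda$-Lipschitz and take values in the cube.

The solution $X_o$ increases by $\lambda h/(1+\lambda g_i)$ if $o=o_i$, and by $\lambda h$ if $o$ is none of the $o_i$. Hence $\mathcal W(\nu,\nu')\ge g_0\lambda h/2$.

At a fixed coupling input, the two maps differ by at most $h$. They differ at all with probability at most $\prod_{i=1}^r(2h/g_i)$. A union bound over the $J$ points gives the estimate for $\Delta_J$. □

### 4.3. Example

Let $U$ be uniform on $[0,2\pi)$ and $0<\varepsilon\le\lambda/2$. Consider the two components

$$y_0=\pm\varepsilon(\cos U-x\sin U),\qquad y_1=\varepsilon(\sin U+x\cos U).$$

For every $x$ and either sign, $(y_0,y_1)$ is uniform on the circle of radius $\varepsilon\sqrt{1+x^2}$. The two components are therefore interchangeable in every feed-forward system.

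Close the loop with $x=\lambda y_1$, and put $\alpha=\varepsilon\lambda$. Solving the equations gives

$$y_0=\pm\varepsilon\,\frac{\cos U-\alpha}{1-\alpha\cos U},\qquad \mathbb Ey_0=\mp\frac{1-\sqrt{1-\alpha^2}}{\lambda}.$$

The single-run distributions do not even determine the sign of the mean. The replication number is 2 when $y_0$ is the output of interest. It is 1 when only $y_1$ is of interest, and the law of $y_1$ is indeed the same in both systems.

## 5. RESULTS FOR PARTICULAR ARCHITECTURES

The counts below depend only on the wiring. Their sufficiency requires Assumption 1.

*Feed-forward systems.* Here $r_m=0$ and $j_m=1$. Single runs suffice, as in [1], and (6) is a Lipschitz estimate.

*Two disciplines.* Suppose that Component 1 sends $k_1$ variables to Component 2 and receives $k_2$ in return. Then $r_1=\min(k_1,k_2)$ and

$$j_1=\begin{cases}\min(k_1,k_2),&\mathcal Q\subset\mathcal O_2,\\ \min(k_1,k_2+1),&\mathcal Q\cap\mathcal O_1\ne\emptyset.\end{cases}$$

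For example, let an aerodynamic model return 100 loads and receive three modal amplitudes. It needs three runs per draw for the law of the amplitudes and four for the law of the loads. If $k_1=k_2=k$, exactly $k$ runs are needed, so no fixed number serves for all interface sizes.

*Gas turbine.* In [1], coolant flow and gas temperature enter both a heat transfer model and a performance model. The first gives a metal temperature, from which a lifetime model computes blade life. The second gives engine power. An economics model combines life and power into revenue, the output of interest.

Add a controller, with its own private uncertainty, that sets the coolant flow and the gas temperature. The four original components have one output each, so their replication numbers remain 1. Table I gives the numbers for the controller.

Table I. Loop and replication numbers of the controller.

| Variables read by the controller | $r_m$ | $j_m$ |
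|---|---|---|
| None | 0 | 1 |
| Revenue | 1 | 1 |
| Blade life | 1 | 2 |
| Blade life and engine power | 2 | 2 |

The second and third designs both feed back one scalar, yet they require different local analyses. In the third, the path from coolant flow to blade life is disjoint from the path from gas temperature through power to revenue.

## 6. CONCLUSION

For bounded, Lipschitz, uniformly well-posed systems with independent private inputs, a count of disjoint paths specifies what each local uncertainty analysis must contain. The $j_m$-point laws determine the output distribution, and they can be sampled concurrently and in advance. For contractive systems, both $j_m$ and the stability exponent $1/(r_m+1)$ are exact. A missing replicate in one component cannot be made up by more draws, by adaptivity, or by complete knowledge of the other components.

The procedure of Section 3 establishes feasibility and is not computationally efficient, because its library can be exponentially large. We also do not claim that the sampling exponents $\gamma_m$ are optimal. Efficient synthesis and optimal sampling rates at the minimal replication remain open, as does the case of components that are continuous but not Lipschitz.
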